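# A short proof, with a corrected constant, of superlinear convergence for the descent-direction-constrained method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The descent-direction-constrained method for multiobjective optimization minimizes the quadratic model of one objective while keeping the other models from increasing. This paper gives a short proof of its semilocal superlinear convergence that uses no Lagrange multipliers, duality or continuity of the subproblem value. The Hessians are assumed to be at least $aI$ at the iterates and to vary by at most $\epsilon$ between nearby points, with $\epsilon/a$ and the first direction sufficiently small. The original theorem asserts that the steps contract by the factor $\epsilon/a$. We show that this theorem is false as stated, and we prove it with $2\epsilon/a$ in place of $\epsilon/a$ in its hypotheses and conclusions. The number 2 in the contraction factor is best possible. Under the lower Hessian bound alone, every run with an accumulation point in the domain converges superlinearly to a locally Pareto optimal point. If the run stays in a closed ball on which the Hessians are Lipschitz continuous, the original quadratic error bound holds with its constants unchanged.

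**Key words:** Multiobjective optimization; descent-direction-constrained method; Newton-type method; superlinear convergence

## 1. Introduction

When several objectives conflict, one looks for *Pareto optimal solutions*, at which no objective can be improved without harming another. They are commonly computed by evolutionary algorithms (Deb et al. 2002) or by deterministic ones. The deterministic family includes scalarization (Miettinen 1999) and descent methods that need no weights (Fliege and Svaiter 2000).

Fliege et al. (2009) introduced a Newton method whose direction minimizes the largest of the quadratic models, and they proved semilocal superlinear and quadratic convergence. Wang et al. (2019) sharpened these results with majorizing functions. The simplest analysis known to us is that of Chen et al. (2023), which treats strongly convex objectives by combining minimax multipliers with a three-point identity. It is asymptotic and relies on the limit being no worse than every iterate in every objective. Chen and Yang (2026) assume the same property for a preconditioned method.

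Anonymous (n.d.), cited below as DDC, proposes a different direction, which minimizes one model subject to non-increase of the others. Its line search monitors only one objective, so the property just mentioned is not enforced. The main result of DDC is its Theorem 2, on superlinear convergence, and its Theorem 3 adds a quadratic rate. The proofs adapt those of Fliege et al. (2009) and pass through Karush–Kuhn–Tucker conditions, strong duality, continuity of the optimal value and two-sided estimates of that value.

In this study, all of these tools are replaced by one observation: the old step cannot be improved in every model at once, whereas the new step increases no model. First, this observation bounds each step by the Taylor error of the previous one. Next, an induction gives the superlinear convergence theorem. Then, we recover the quadratic bound. Finally, we show that Theorem 2 of DDC is false as printed: under its hypotheses, each of its four numbered estimates can fail and the iterates can diverge.

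We therefore do not prove the printed statement. We prove the statement obtained by replacing the contraction factor $\epsilon/a$ with the sharp factor $2\epsilon/a$. This requires $2\epsilon/a<1$ and a correspondingly smaller first direction. Under the printed hypotheses, we still obtain superlinear convergence and eventual unit steps whenever the iterates remain in the prescribed ball.

Several ingredients are borrowed. The form of the theorem, the induction and the test of the unit step follow Fliege et al. (2009). Item 2 of Lemma 1 is the criticality condition of Fliege and Svaiter (2000), applied to the models. The passage from step lengths to errors is classical. What we add is the direct argument of Lemma 2, its refinement in Theorem 2, and the examples.

Section 2 fixes notation, and Section 3 recalls the method. Section 4 proves convergence. Section 5 gives the counterexamples, and Section 6 concludes.

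## 2. Preliminary Results and Analysis

Let $\mathcal X\subset\mathbb R^n$ be open and let $f_1,\dots,f_m\in\mathcal C^2(\mathcal X)$. The problem is

$$\min_{x\in\mathcal X}\ F(x)=[f_1(x),\dots,f_m(x)]^{\mathrm T}.\tag{MOP}$$

Norms are Euclidean or spectral, and $B[x,r]$ denotes a closed ball.

**Definition 1.** *A point $x^*$ is locally Pareto optimal if it has a neighborhood containing no $x$ with $F(x)\le F(x^*)$ componentwise and $F(x)\ne F(x^*)$.*

A sequence $x_k\to x^*$ converges *superlinearly* if $\|x_{k+1}-x^*\|\le c_k\|x_k-x^*\|$ for large $k$, where $c_k\to0$.

The quadratic models and their gradients in $s$ are

$$Q_i(x,s)=\nabla f_i(x)^{\mathrm T}s+\tfrac12s^{\mathrm T}\nabla^2f_i(x)s,\qquad g_i(x,s)=\nabla f_i(x)+\nabla^2f_i(x)s.$$

When the segment $[x,x+s]$ lies in $\mathcal X$, put

$$\omega(x,s)=\max_i\max_{0\le t\le1}\|\nabla^2f_i(x+ts)-\nabla^2f_i(x)\|.$$

Integrating the Hessian along the segment gives the usual Taylor estimates

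$$\|\nabla f_i(x+s)-g_i(x,s)\|\le\omega(x,s)\|s\|,\qquad f_i(x+s)-f_i(x)\le Q_i(x,s)+\tfrac12\omega(x,s)\|s\|^2.\tag{1}$$

If $\nabla^2f_i$ is $L$-Lipschitz on the segment, the same integration gives

$$\|\nabla f_i(x+s)-g_i(x,s)\|\le\tfrac L2\|s\|^2.\tag{2}$$

## 3. Descent-direction-constrained method

The theorems concern runs in which all Hessians are positive definite at the iterates. At such a point the linear constraints of DDC follow from the quadratic ones, and the subproblem with descent index $d$ is

$$\min_{s\in\mathbb R^n}\ Q_d(x,s)\quad\text{s.t.}\quad Q_i(x,s)\le0,\ \ i\ne d.\tag{3}$$

The feasible set is closed and convex and contains $0$, and the objective is strongly convex. So there is a unique solution $s^d(x)$. We denote its value by $\theta^d(x)$.

> **Algorithm 1 (DDC).** Choose $x_0\in\mathcal X$, $\sigma\in(0,1)$ and an index $d$. At iteration $k$:
>
> (a) Compute $s_k=s^d(x_k)$ and $\theta_k=\theta^d(x_k)$.
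>
> (b) If $\theta_k=0$, discard $d$ and return to (a) with another index. Stop when none remains.
>
> (c) Otherwise set $x_{k+1}=x_k+t_ks_k$, where $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that $x_k+ts_k\in\mathcal X$ and $f_d(x_k+ts_k)\le f_d(x_k)+\sigma t\theta_k$.

DDC also gives a rule for selecting the first index. Our theorems hold for any selection.

**Lemma 1.** *Let $a>0$, let $\nabla^2f_i(x)\ge aI$ for all $i$, and put $s=s^d(x)$. Then:*

1. *$\theta^d(x)\le-\frac a2\|s\|^2$. In particular, $Q_i(x,s)\le0$ for every $i$, including $i=d$.*
2. *For each $v\in\mathbb R^n$ there is an index $i$ with $g_i(x,s)^{\mathrm T}v\ge0$.*

**Proof:** The segment $[0,s]$ is feasible and $s$ is optimal, so $g_d(x,s)^{\mathrm T}s\le0$. Hence

$$\theta^d(x)=g_d(x,s)^{\mathrm T}s-\tfrac12s^{\mathrm T}\nabla^2f_d(x)s\le-\tfrac a2\|s\|^2.$$

If item 2 failed for some $v$, then for small $t>0$ we would have $Q_i(x,s+tv)<Q_i(x,s)$ for all $i$. The point $s+tv$ would be feasible and better than $s$. □

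## 4. Convergence Analysis

### 4.1. Convex case

The analysis rests on the following estimate.

**Lemma 2.** *Let $a>0$, $s=s^d(x)$ and $x_+=x+s\in\mathcal X$. Suppose that all Hessians are at least $aI$ at $x$ and at $x_+$. Then, for every index $j$,*

$$\|s^j(x_+)\|\le\frac2a\max_i\|\nabla f_i(x_+)-g_i(x,s)\|.\tag{4}$$

**Proof:** Let $v=s^j(x_+)$. By item 2 of Lemma 1 at $x$, choose $i$ with $g_i(x,s)^{\mathrm T}v\ge0$. By item 1 at $x_+$,

$$0\ge Q_i(x_+,v)\ge\nabla f_i(x_+)^{\mathrm T}v+\tfrac a2\|v\|^2\ge\big(\nabla f_i(x_+)-g_i(x,s)\big)^{\mathrm T}v+\tfrac a2\|v\|^2.$$

The Cauchy–Schwarz inequality gives (4). □

If $\theta_k=0$, then $s_k=0$ by Lemma 1. Inequality (4) then gives $s^j(x_k)=0$ for all $j$, so the algorithm stops. Thus every move of a run uses the same index $d$, and we read the index in the statements of DDC as this one. We extend a finite run to a constant sequence with $s_k=0$ and $t_k=1$.

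### 4.2. Superlinear convergence

**Theorem 1.** *Let $\{x_k\}$ be generated by Algorithm 1. Let $V\subset\mathcal X$ and $a,r,\delta,\epsilon>0$, and put $\kappa=2\epsilon/a$. Suppose that:*

*(a) $\nabla^2f_i(x_k)\ge aI$ for all $i$ and $k$;*

*(b) $\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le\epsilon$ for all $i$ and all $x,y\in V$ with $\|x-y\|\le\delta$;*

*(c) $\epsilon/a\le1-\sigma$ and $\kappa<1$;*

*(d) $B[x_0,r]\subset V$;*

*(e) $\|s_0\|\le\min\{\delta,\,r(1-\kappa)\}$.*

*Then, for all $k$:*

1. $\|x_k-x_0\|\le\|s_0\|\dfrac{1-\kappa^k}{1-\kappa}$;
2. $\|s_k\|\le\kappa^k\|s_0\|$;
3. $t_k=1$;
4. *$\|s^j(x_{k+1})\|\le\kappa\|s_k\|$ for every $j$, and in particular $\|s_{k+1}\|\le\kappa\|s_k\|$.*

*Moreover, $\{x_k\}$ converges superlinearly to a locally Pareto optimal point $x^*$, and*

$$\|x^*-x_0\|\le\frac{\|s_0\|}{1-\kappa}\le r.\tag{5}$$

**Proof:** Items 1 and 2 hold for $k=0$. Suppose that they hold for some $k$. Then $\|s_k\|\le\delta$ and

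$$\|x_k-x_0\|+\|s_k\|\le\|s_0\|\frac{1-\kappa^{k+1}}{1-\kappa}\le r.\tag{6}$$

So $[x_k,x_k+s_k]\subset V$, and $\omega_k:=\omega(x_k,s_k)\le\epsilon$. By (1), Lemma 1 and (c),

$$f_d(x_k+s_k)-f_d(x_k)\le\theta_k+\tfrac\epsilon2\|s_k\|^2\le(1-\epsilon/a)\theta_k\le\sigma\theta_k,$$

which gives item 3. Lemma 2 and (1) now yield, for every $j$,

$$\|s^j(x_{k+1})\|\le\frac{2\omega_k}a\|s_k\|\le\kappa\|s_k\|.\tag{7}$$

This is item 4. Inequalities (6) and (7) give items 1 and 2 for $k+1$, completing the induction. The steps are summable, so $x_k$ converges to a point $x^*\in B[x_0,r]$ satisfying (5).

Next, we prove optimality. By (a) and continuity, all $f_i$ are strictly convex on a ball around $x^*$. Let $x^*+v$ lie in this ball, with $v\ne0$. By Lemma 1, some index $i$ satisfies $g_i(x_k,s_k)^{\mathrm T}v\ge0$ for infinitely many $k$. In the limit, $\nabla f_i(x^*)^{\mathrm T}v\ge0$, and therefore $f_i(x^*+v)>f_i(x^*)$. Thus $x^*$ is locally Pareto optimal.

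Finally, let $e_k=\|x^*-x_k\|$ and $\rho_k=\frac2a\sup_{l\ge k}\omega_l\le\kappa$. The Hessians are continuous at $x^*$, so $\rho_k\to0$. By (7),

$$e_{k+1}\le\sum_{l>k}\|s_l\|\le\frac{\rho_k}{1-\rho_k}\|s_k\|\le\frac{\rho_k}{1-\rho_k}(e_k+e_{k+1}).$$

Hence $(1-2\rho_k)e_{k+1}\le\rho_ke_k$, and the convergence is superlinear. □

Theorem 2 of DDC is the above statement with $\kappa=\epsilon/a$, with (c) reading $\epsilon/a<1-\sigma$, and with an additional upper bound $bI$ in (a). We call these the *printed hypotheses*.

**Remark 1.** *The same proof covers the method of Fliege et al. (2009), with its constant $\epsilon/a$. Their direction $s$ minimizes $\max_iQ_i(x,\cdot)$, so item 2 of Lemma 1 holds as before. Strong convexity gives $Q_i(x,s)\le-\frac a2\|s\|^2$ for every $i$. The leftmost $0$ in the proof of Lemma 2 can therefore be replaced by $-\frac a2\|v\|^2$, which halves the bound. For subproblem (3), this extra decrease is guaranteed only for $i=d$.*

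The next consequence shows that the printed hypotheses can fail to give superlinear convergence only if the iterates leave the ball. See Wang et al. (2019) for global results on the min–max direction.

**Corollary 1.** *Suppose that (a) holds and that $\{x_k\}$ has an accumulation point $x^*\in\mathcal X$. Then $x^*$ is locally Pareto optimal, $t_k=1$ for large $k$, and $x_k\to x^*$ superlinearly. In particular, this holds under the printed hypotheses if the iterates remain in $B[x_0,r]$.*

**Proof:** Choose new constants as follows. Put $\epsilon=a\min\{1-\sigma,\frac14\}$. Take $r>0$ such that $V=B[x^*,2r]\subset\mathcal X$ and each Hessian varies by at most $\epsilon$ on $V$.

Let $x_k\in B[x^*,r]$, and let $t\in(0,1]$ satisfy $t\|s_k\|\le r$. Convexity gives $Q_d(x_k,ts_k)\le t\theta_k$, so by (1) and Lemma 1,

$$f_d(x_k+ts_k)-f_d(x_k)\le t\theta_k+\tfrac\epsilon2t^2\|s_k\|^2\le\sigma t\theta_k.$$

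Consequently $t_k\|s_k\|\ge\min\{\|s_k\|,r/2\}$, and

$$f_d(x_k)-f_d(x_{k+1})\ge\tfrac{\sigma a}2\|s_k\|\min\{\|s_k\|,r/2\}.$$

The left side tends to zero, because $f_d(x_k)$ decreases to $f_d(x^*)$. So some $x_k\in B[x^*,r]$ has $\|s_k\|\le r/2$. Theorem 1 applies from that iterate, with $\delta=r$ and $\kappa\le\frac12$. □

### 4.3. Quadratic convergence

The following bound is inequality (52) in Theorem 3 of DDC, with the same constants.

**Theorem 2.** *Suppose that (a) holds and that the iterates lie in a closed ball $B\subset\mathcal X$, as they do under the hypotheses of Theorem 1. Suppose that every $\nabla^2f_i$ is $L$-Lipschitz on $B$, with $L>0$. Put $\tau_k=\frac L{2a}\|s_k\|$ and take $\zeta\in(0,\frac12)$. Then $\{x_k\}$ converges to a locally Pareto optimal point $x^*$. For all large $k$, we have $\tau_k<\zeta$ and*

$$\|x^*-x_{k+1}\|\le\frac La\,\frac{1-\tau_k}{(1-2\tau_k)^2}\|x^*-x_k\|^2\le\frac La\,\frac{1-\zeta}{(1-2\zeta)^2}\|x^*-x_k\|^2.\tag{8}$$

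**Proof:** Corollary 1 gives convergence and eventual unit steps, so $\tau_k\to0$. By (2) and (4), $\|s_{l+1}\|\le2\tau_l\|s_l\|$ for large $l$; equivalently, $\tau_{l+1}\le2\tau_l^2$.

Fix a large $k$ and write $\tau=\tau_k$, $u=s_k$, $v=s_{k+1}$ and $e_k=\|x^*-x_k\|$. If $v=0$, then $e_{k+1}=0$ and the first inequality is trivial, so assume $v\ne0$. We have $\|v\|\le2\tau\|u\|$, and each later step is at most $4\tau^2$ times its predecessor. Thus

$$x^*-x_{k+1}=v+z,\qquad x^*-x_k=u+v+z,\qquad\|z\|=O(\tau^2)\|v\|,$$

where all implied constants are absolute. It follows that $\|u\|\le(1+O(\tau))e_k$, and hence

$$\|v\|\le(2\tau+O(\tau^2))e_k,\qquad\|u+\tfrac12v\|\le e_k+\tfrac12\|v\|+\|z\|\le(1+\tau+O(\tau^2))e_k.\tag{9}$$

To obtain the constant in (8), we repeat the argument of Lemma 2 at the midpoint $y=x_{k+1}+\frac12v\in B$. Choose $i$ with $g_i(x_k,u)^{\mathrm T}v\ge0$. Applying (2) first from $x_k$ and then from $x_{k+1}$ gives

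$$\tfrac a2\|v\|^2-\tfrac L2\|u+\tfrac12v\|^2\|v\|\le\nabla f_i(y)^{\mathrm T}v\le Q_i(x_{k+1},v)+\tfrac L8\|v\|^3\le\tfrac L8\|v\|^3.$$

Therefore $\|v\|\le\frac La\big(\|u+\frac12v\|^2+\frac14\|v\|^2\big)$. By (9),

$$e_{k+1}\le(1+O(\tau^2))\|v\|\le\frac La\big(1+2\tau+O(\tau^2)\big)e_k^2.$$

On $[0,\frac12)$, the function $(1-\tau)/(1-2\tau)^2$ is increasing and is at least $1+3\tau$. This proves (8) for large $k$. □

## 5. Examples

Both examples use $n=m=2$, $\mathcal X=\mathbb R^2$, $a=1$, $d=1$, $\sigma=0.1$ and $x_0=0$.

**Example 1 (the factor 2 is sharp).** Fix $\epsilon\in(0,\frac12)$ and $\gamma\in(0,1)$. Let $\varphi\in\mathcal C^2(\mathbb R)$ satisfy

$$\varphi'(0)=-(1+\epsilon),\qquad\varphi''(\xi)=1+\epsilon\max\{0,1-|\xi|/\gamma\}.$$

Then $\varphi'(1)=-\epsilon(1-\gamma/2)$ and $\varphi''(1)=1$. Define $R>0$ by $R\gamma+\frac12\gamma^2=\frac12(1+\epsilon)$, and set

$$f_2(\xi,\eta)=\varphi(\xi)+R\eta+\tfrac12\eta^2,\qquad p=(1,\gamma),\qquad v=(\ell,h),\qquad\ell=2\epsilon(1-\gamma).$$

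Here $h>0$ is chosen so small that

$$Q_2(p,v)=-\tfrac12\epsilon\gamma\ell+(R+\gamma)h+\tfrac12h^2<0.\tag{10}$$

Define the quadratic function $f_1$ by

$$f_1\big(p+(\xi,\eta)\big)=M\big[(h\xi-\ell\eta)^2+(\eta-h)^2\big],$$

with $M$ so large that $\nabla^2f_1\ge I$. Its minimizer is $p+v$, and $\nabla f_1(p)=(0,-2Mh)$.

Both Hessians are bounded, are at least $I$, and vary by at most $\epsilon$ on the whole plane. With $V=\mathbb R^2$ and suitable $r,\delta$, the hypotheses of Theorem 1 and the printed hypotheses all hold. Since $f_1$ is quadratic, every unit step is accepted.

At $x_0$ we have $Q_2(0,p)=0$ and $g_2(0,p)=(0,R+\gamma)$. By convexity, the feasible set of (3) lies in the half-plane $\eta\le\gamma$, and $p$ minimizes $f_1$ on this half-plane. So $s_0=x_1=p$. The constraint has a positive multiplier, so the first-index rule of DDC keeps $d=1$.

At $x_1$, inequality (10) shows that the step to the minimizer of $f_1$ is feasible. So $s_1=v$, and the run stops at $x^*=x_2=p+v$. Hence

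$$\frac{\|s_1\|}{\|s_0\|}\ge\frac{2\epsilon(1-\gamma)}{\sqrt{1+\gamma^2}}\longrightarrow2\epsilon\qquad(\gamma\to0).$$

No number smaller than 2 can therefore replace 2 in item 4 of Theorem 1.

For $\epsilon=\frac14$ and $\gamma=\frac1{10}$, we obtain

$$\|s_1\|\ge0.45>0.26>\epsilon\|s_0\|,\qquad\|x_2-x_0\|\ge1.45>1.34>\frac{\|s_0\|}{1-\epsilon}.$$

Thus items 1, 2 and 4 and the bound (5) are all false with $\kappa=\epsilon/a$.

**Example 2 (the printed hypotheses allow divergence).** Keep these numerical values, and take $\delta=\|s_0\|$, $r=\|s_0\|/(1-\epsilon)$ and $V=B[0,r]$. The point $y_2=p+v$ lies outside $V$. Put

$$y_{k+1}=y_k+(1/k,0)\quad(k\ge2),\qquad w=y_2+(1,0).$$

Then $\|y_k\|\to\infty$, and $w$ lies strictly between $y_4$ and $y_5$. Choose disjoint closed discs $D_k$ centered at $y_k$, of radius at most 1, that miss $V$ and $w$. They form a locally finite family. Using smooth cutoff functions, alter $f_1$ and $f_2$ inside each $D_k$ so that, near $y_k$,

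$$f_i\big(y_k+(\xi,\eta)\big)=\beta_k-c_k\xi+\tfrac12(\xi^2+\eta^2),\qquad\beta_k=-\tfrac12\sum_{j=2}^{k-1}j^{-2},$$

where $c_2=1$ and $c_k=1/k$ for $k\ge3$.

The value $f_1(y_2)=0$ is unchanged, so we still have $x_2=y_2$. At $y_k$ the direction is $(c_k,0)$, with model value $-c_k^2/2$.

- For $k=2$, the unit step is rejected because $f_1(w)>0$. The half step reaches $y_3$ and is accepted, since it lowers $f_1$ by $\frac18\ge\frac\sigma4$.
- For $k\ge3$, the unit step reaches $y_{k+1}$ and is accepted, since it lowers $f_1$ by exactly $c_k^2/2$.

So $t_2=\frac12$, and $x_k=y_k$ diverges. All printed hypotheses hold, and the Hessians are Lipschitz continuous on $V$.

DDC also assumes throughout that each objective attains its infimum and that the objectives have no common minimizer. Our objectives are bounded below. Subtracting sufficiently tall smooth bumps from them, with disjoint compact supports in the half-plane $\xi<-2$, secures both assumptions without affecting the run.

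**Remark 2.** *The incorrect constant enters DDC through its Lemma 6. The first inequality of its display (23) normalizes one side by the optimal multipliers and the other side by arbitrary multipliers, which weak duality does not justify. Its Lemma 7 then applies the result with the multipliers of the preceding iterate.*

## 6. Conclusions

Semilocal convergence of the descent-direction-constrained method follows from two properties of its direction: it increases no quadratic model, and it cannot be improved in all models at once. Under the Hessian and initial-step hypotheses of Theorem 1, these properties give unit steps, the sharp contraction factor $2\epsilon/a$, and superlinear convergence to a locally Pareto optimal point. The original statement, with factor $\epsilon/a$, is false. Its superlinear rate survives whenever the iterates remain in the prescribed ball, and so does its quadratic bound when the Hessians are Lipschitz continuous there. We have not determined the smallest radius that could replace $\|s_0\|/(1-\kappa)$ in (5).

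## References

Anonymous (n.d.) A descent-direction-constrained method for multiobjective optimization. Manuscript submitted to an INFORMS journal.

Chen, J., X. Jiang, L. Tang, X. Yang (2023) On the convergence of Newton-type proximal gradient method for multiobjective optimization problems. arXiv:2308.10140.

Chen, J., X. Yang (2026) Second-order methods for multiobjective composite optimization: Preconditioning strategies, subspace variants and inexact solutions. arXiv:2606.26792.

Deb, K., A. Pratap, S. Agarwal, T. Meyarivan (2002) A fast and elitist multiobjective genetic algorithm: NSGA-II. *IEEE Transactions on Evolutionary Computation*, 6(2):182–197.

Fliege, J., L. M. Graña Drummond, B. F. Svaiter (2009) Newton's method for multiobjective optimization. *SIAM Journal on Optimization*, 20(2):602–626.

Fliege, J., B. F. Svaiter (2000) Steepest descent methods for multicriteria optimization. *Mathematical Methods of Operations Research*, 51(3):479–494.

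Miettinen, K. (1999) *Nonlinear Multiobjective Optimization*. Kluwer, Boston.

Wang, J., Y. Hu, C. K. W. Yu, C. Li, X. Yang (2019) Extended Newton methods for multiobjective optimization: Majorizing function technique and convergence analysis. *SIAM Journal on Optimization*, 29(3):2388–2421.
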